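# Multilevel Tomography: Stable Reconstruction of Piecewise Constant Images from Polylogarithmically Many Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a tomography problem can be undersampled if a multilevel method is to recover the image to pixel accuracy. We treat piecewise constant images with unknown gray values, Lipschitz edges, corners and junctions. For an $N\times N$ grid we construct a fixed set of $(\log N)^{O(1)}$ views and a multilevel method with box-constrained local models. At noise level $\eta$ its error is at most $(\eta+1/N)(\log N)^{O(1)}$, and it needs $N^2(\log N)^{O(1)}$ operations. Equidistant angles require $N/(\log N)^{O(1)}$ views for the same accuracy, even with exact data. When the edges are separated, the optimal number of views has exact order $\log N/\log\log N$.

## 1. Introduction

Our subject is the recovery of an image $y$ on $\Omega=[-\frac12,\frac12]^2$, with values in $[0,1]$, from data $b=(b_\theta)_{\theta\in\Theta}$ satisfying

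$$\|b-Ay\|:=\max_{\theta\in\Theta}\|b_\theta-A_\theta y\|_1\le\eta. \tag{1.1}$$

Here $A_\theta$ is a parallel beam projection and $K=|\Theta|$ is the number of views. The result is wanted on an $N\times N$ grid, with $K\ll N$. An error of one pixel per ray corresponds to $\eta\approx1/N$.

Vanmaele, Elshiaty and Petra [20] treat such problems by multilevel optimization, using Nash's coarse model [17] and a box-constrained version of it. Their analysis assumes strong convexity, which their tomography objectives lack. Their reconstructions nevertheless approach the original quickly. This raises two questions. How few views determine the image stably? Can a hierarchy of grids then find it with an effort per pixel that hardly depends on $N$?

We answer both questions by giving each level of resolution its own views. A few such views already determine the projections of any small part of an image, up to a small relative error. We apply them to the residual of the current iterate, so that this error shrinks from level to level.

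**Related work.** Multilevel methods for constrained tomography are analyzed in [20, 12], with rates that rest on strong convexity or a Polyak–Łojasiewicz condition. A coarse-to-fine heuristic for discrete tomography is given in [7]. The admissible undersampling has been studied by dimension counts and experiments [8, 14].

The closest recovery theorem we know is due to Alberti, Felisi, Santacesaria and Trapasso [1]. Up to logarithms, they need as many random views as the image has significant wavelet coefficients. For cartoon-like images, which need only be smooth between their edges, this gives an $L^2$ error of order $K^{-1/4}$. Four suitable views distinguish all convex bodies [13], and stability estimates for convex bodies are proved in [10]. For arbitrary lattice sets, reconstruction from three or more views is unstable [3], while two views admit stability estimates [2].

We use several known ideas.

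- Slopes in arithmetic progression are those of the linogram [11].
- Small regions need few angles. This underlies [4] and is related to the localization in [18].
- Suppressing distant contributions by averaging is familiar from sketching [5].
- Quadtrees with one edge per leaf come from [9], and we select the leaves by Lepski's rule [15].
- Lemma 3.2 quantifies Ryser's switching argument [19]. Its proof was prompted by the existence of large cuts in partial orders [16].
- The examples in Section 4 adapt the rotated polygons of [13].

**Contribution and organization.** Section 2 measures an image by the number $P$ of dyadic squares needed to separate its edges, and describes the views and the method. Finitely many corners and junctions give $P=O(\log N)$. Section 3 contains the main result, Theorem 3.5: about $P^2\log^3N$ views give the error $O(P(\eta\log N+1/N))$, simultaneously for all such images. Section 4 proves lower bounds and shows that they are attained for separated edges. The longer proofs are in the Appendix.

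**Basic notation.** Let $N=2^J$ with $J\ge2$. Images vanish outside $\Omega$ and are identified up to null sets. For $\theta\in\mathbb R^2\setminus\{0\}$ we define $A_\theta u$ by

$$\int a(s)A_\theta u(s)\,ds=\int a(\langle\theta,x\rangle)u(x)\,dx\qquad\text{for all bounded }a.$$

Thus $\|A_\theta u\|_1\le\|u\|_1$. Parallel vectors $\theta$ give the same view, up to a rescaling of the detector that preserves $L^1$ norms. Averaging over detector cells of width $1/N$ adds at most $\mathrm{TV}(y)/N$ to $\eta$.

We fix an angle $\alpha\in(0,\pi/4]$, and $C$ denotes constants that depend only on $\alpha$. We write $\hat g(\omega)=\int g(s)e^{-\mathrm i\omega s}ds$. Finally, we fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, with

$$\textstyle\int\chi=3,\qquad|\hat\chi(\tau)|+|\hat\chi'(\tau)|\le Ce^{-\sqrt{|\tau|}}. \tag{1.2}$$

Mollifying $\mathbf 1_{[-3/2,3/2]}$ with a Gevrey bump of order $3/2$ gives such a function.

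## 2. Multilevel Reconstruction

**Image model.** Call $y$ *simple in a ball* if it takes at most two values there and the following holds for some unit vector $e$: the function $y$ is nonincreasing along every segment in the ball whose direction is within angle $\alpha$ of $e$. The ball then contains at most one edge, a graph with Lipschitz constant $\cot\alpha$. Monotonicity in two independent directions bounds the total variation of $y$ in the ball by $C$ times the radius.

Let $m$ be the least odd integer with $m\ge4\pi/\alpha$, and put $\gamma=2m$ and $R=4\gamma/\sin(\alpha/2)$. A dyadic square in $\Omega$ with center $c$ and side $\rho$ is *simple* if $y$ is simple in $B(c,2R\rho)$. Dyadic subsquares of a simple square are simple.

Starting from $\Omega$, split every non-simple square of side greater than $1/N$ into four. The number of leaves of this quadtree is the *complexity* $P_N(y)\le N^2$.

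**Lemma 2.1.** *Let $X$ be a finite set and $0<r\le1$. If $y$ is simple in $B(x,r\min\{1,\operatorname{dist}(x,X)\})$ for all $x\notin X$, then $P_N(y)\le Cr^{-2}(1+|X|J)$.*

*Proof.* At most $Cr^{-2}$ dyadic squares have $2R\rho>r$. Every other non-simple square has its center within $2R\rho/r$ of $X$, so there are at most $Cr^{-2}|X|$ of them for each $\rho$. Each split adds three leaves. ∎

For example, let $y$ be locally constant away from finitely many embedded $C^1$ arcs. Suppose that the arcs meet only at their endpoints, and there with distinct half-tangents. Then the hypothesis holds for some $r$, with $X$ the set of endpoints. The method knows neither $X$, nor the quadtree, nor the gray values.

**Local projections.** A *window* $\lambda=(c_\lambda,\nu,\nu',w)$ consists of a center, two independent unit vectors and a width. It defines coordinates and an interval

$$s=\langle\nu,x-c_\lambda\rangle,\qquad t=\langle\nu',x-c_\lambda\rangle,\qquad I_\lambda=[-2w,2w].$$

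The *local projection* $\Phi_\lambda u$ is the density of the image of the measure $\chi(t/w)u\,dx$ under $x\mapsto s$. It integrates $u$ over a short piece of each ray.

Let $\Lambda\ge8m^2$ be a power of two. The angle $\varphi$ ranges over $\{\pi a/\Lambda:0\le a<\Lambda\}$, and $\operatorname{avg}_\varphi$ denotes the mean over this set. For $i=1,\dots,m$, let $e_i$ be the unit vector at angle $\varphi+2\pi i/m$. Let $\nu_i=e_i^\perp$, and let $e_i^0$ be $e_i$ at $\varphi=0$.

To each dyadic square $Q$, with center $c$ and side $\rho$, and each $\varphi$ we attach

- the *graph windows* $(c,\nu_i,e_i,\gamma\rho)$, indexed by $i$;
- the *test windows* $(c,\nu_i,\nu_{i'},\rho)$ for $i\ne i'$, indexed by $ii'$;
- the *probes* $(c\pm R\rho e_i^0,\nu_1,e_1,\rho)$.

Changing $\varphi$ rotates each window about its own center. Since $m$ is odd, $|\det(\nu,\nu')|\ge\sin(\pi/m)\ge2/m$ for all windows. The region $\{|s|,|t|\le2w\}$ lies in $B(c,\gamma\rho)$ for a test window, and in $B(c,3\gamma\rho)$ for a graph window. For every window, the region $\{|s|\le4w,\ |t|\le2w\}$ lies in $B(c,2R\rho)$.

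**Views.** Put $L=J+\log_2\Lambda+1$ and $M=\lceil64\Lambda\log^2\Lambda\rceil$. The set $\Theta$ consists of the vectors

$$\theta_{l,j}=\nu+j2^{-l}\nu',\qquad 0\le l<L,\quad|j|\le M, \tag{2.1}$$

for all pairs $(\nu,\nu')$ above and all $\varphi$. It does not depend on $Q$, and $K\le C\Lambda ML$.

**Transfer operators.** On level $k$ the pixel size is $\delta=2^{-k}$, and we use all dyadic squares with $\rho\ge\delta$. For a window $\lambda$ of such a square, set

$$T=\Lambda\rho,\qquad h=w/T,\qquad n=\log_2(T/\delta)<L.$$

The function $\beta(\xi)=\chi(2\xi)-\chi(4\xi)$ is supported in $\frac14\le|\xi|\le1$. Define filters $\kappa_{l,j}$ by

$$\mu_j(\xi)=\frac{h|\xi|}{2\pi}\,\beta(\xi)\,\hat\chi(hj\xi),\qquad\hat\kappa_{l,j}(\omega)=\mu_j(2^{-l}T\omega).$$

Let $b_\theta^\lambda$ be $b_\theta(\cdot+\langle\theta,c_\lambda\rangle)$, cut off outside $[-T,T]$, and put

$$B_\lambda b=\sum_{l=0}^{n}\sum_{|j|\le M}\kappa_{l,j}*b^\lambda_{\theta_{l,j}}. \tag{2.2}$$

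Let $V$ be the convolution with Fourier multiplier $\chi(2\delta\omega)$. Let $\Pi$ average over the cells of the grid $\delta\mathbb Z$.

**Box constrained local model.** Given the iterate $y_{k-1}$ from the coarser grid, we estimate $\Phi_\lambda y$ on $I_\lambda$ by

$$v_\lambda=\Pi\big[V(\mathbf 1_{2I_\lambda}\Phi_\lambda y_{k-1})+B_\lambda(b-Ay_{k-1})\big]. \tag{2.3}$$

As in Nash's model, a cheap surrogate is corrected by the residual of the true problem. From the $v_\lambda$ we compute an image $z_{Q,\varphi}$ on $Q$ in three steps.

1. *Gray values.* For each probe, compute $(12\rho^2)^{-1}\int_{I_\lambda}v_\lambda$ and clip it to $[0,1]$. Let $a^-$ and $a^+$ be the least and greatest results, and let $d=a^+-a^-$.

2. *Edges.* For each graph window $i$, solve pointwise in $s$
$$g_i(s)\in\operatorname*{arg\,min}_{|g|\le\gamma\rho}\ \big|3\gamma\rho\,a^-+d\,(g+\tfrac32\gamma\rho)-v_i(s)\big|^2. \tag{2.4}$$
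Take $g_i=0$ if $d=0$. Put $z_i=a^-+d\,\mathbf 1_{\{t<g_i(s)\}}$ on $B(c,\gamma\rho)$.

3. *Orientation.* Let $z_{Q,\varphi}=z_i$ on $Q$, where $i$ minimizes the misfit
$$\sum_{i'\ne i}\Big(\|\Phi_{ii'}z_i-v_{ii'}\|_{L^1(I_{ii'})}+\|\Phi_{i'i}z_i-v_{i'i}\|_{L^1(I_{i'i})}\Big). \tag{2.5}$$

The parameter $\Lambda$ and the thresholds $\Delta_k$ below are fixed in (3.2).

> **Algorithm 1** (Multilevel reconstruction). Set $y_0=0$. For $k=1,\dots,J$:
>
> 1. Set $\delta=2^{-k}$ and compute the residual $b-Ay_{k-1}$.
> 2. For every dyadic square $Q$ of side at least $\delta$, let $z_Q$ be $\operatorname{avg}_\varphi z_{Q,\varphi}$, averaged over pixels of side $\delta$.
> 3. *Accept* $Q$ if $\|z_Q-z_{Q'}\|_{L^1(Q')}\le2\Delta_k$ for all dyadic $Q'\subseteq Q$ of side at least $\delta$.
> 4. Set $y_k=z_Q$ on each maximal accepted square $Q$.

Pixels are always accepted, so $y_k$ is a $2^k\times2^k$ image with values in $[0,1]$.

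## 3. Rate of Convergence

We show that the error bound halves with each level until it reaches the noise floor.

**Localization.** The first lemma holds for arbitrary functions, and for windows of every size and position.

**Lemma 3.1.** *For each window $\lambda$, regarded as a function of $\varphi$, and all $b$ and $u\in L^1(\mathbb R^2)$,*

$$\|B_\lambda b\|_1\le CL\|b\|,\qquad\operatorname{avg}_\varphi\|B_\lambda Au-V\Phi_\lambda u\|_{L^1(I_\lambda)}\le C\,\frac{L\log\Lambda}{\Lambda}\,\|u\|_1.$$

**Stability of the local model.** Step 3 may select a direction in which the true edge is not a graph. The next inequality shows that this does no harm. It needs no regularity.

**Lemma 3.2.** *Let $\sigma_1\otimes\sigma_2$ be a product of finite, absolutely continuous measures on a rectangle with coordinates $(s,t)$. Let $E,F$ be measurable subsets, where $E$ is closed under decreasing $s$ and $F$ is closed under decreasing $t$. Put $u=\mathbf 1_E-\mathbf 1_F$, $U_1(s)=\int u\,d\sigma_2$ and $U_2(t)=\int u\,d\sigma_1$. Then*

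$$\|u\|_{L^1(\sigma_1\otimes\sigma_2)}\le8\big(\|U_1\|_{L^1(\sigma_1)}+\|U_2\|_{L^1(\sigma_2)}\big).$$

**Lemma 3.3.** *If $Q$ is simple, then for every $\varphi$ and arbitrary inputs $v_\lambda$,*

$$\|z_{Q,\varphi}-y\|_{L^1(Q)}\le C\max_\lambda\|v_\lambda-\Phi_\lambda y\|_{L^1(I_\lambda)}.$$

*An error of at most $\epsilon$ in evaluating (2.5) adds at most $C\epsilon$ to this bound.*

**Correction step.** These lemmas control the result on every simple square.

**Lemma 3.4.** *There is $C_0\ge1$, depending only on $\alpha$, such that (1.1) implies, for every simple square $Q$ used on level $k$,*

$$\|z_Q-y\|_{L^1(Q)}\le C_0\Big(\frac{L\log\Lambda}{\Lambda}\|y-y_{k-1}\|_1+L\eta+\delta\Big). \tag{3.1}$$

*The constant also allows for errors $O(L\eta+\delta)$ in computing (2.3) and (2.5).*

*Proof.* Let $u=y-y_{k-1}$ and drop the index $\lambda$. The bracket in (2.3) minus $\Phi y$ equals

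$$B(b-Ay)+(BAu-V\Phi u)+V(\mathbf 1_{\mathbb R\setminus2I}\Phi u)+\big(V(\mathbf 1_{2I}\Phi y)-\Phi y\big).$$

We estimate the four terms in $L^1(I)$. Lemma 3.1 bounds the first two on average over $\varphi$.

We have $|\Phi u|\le C\rho$, and the kernel of $V$ has $L^1$ norm at most $C\delta/\rho$ outside $[-\rho,\rho]$. So the third term is at most $C\rho\delta$.

Since $Q$ is simple, $\mathbf 1_{2I}\Phi y$ has total variation at most $C\rho$. So the fourth term is at most $C\rho\delta$, and the same holds for $\Pi\Phi y-\Phi y$.

Now use that $\Pi$ is an $L^1$ contraction, sum over the $O(1)$ windows, and apply Lemma 3.3. Averaging over pixels is also a contraction, and it changes $y$ on $Q$ by at most $C\rho\delta$. ∎

**Linear rate of convergence.** Given $1\le P\le N^2$, let $\Lambda\ge8m^2$ be the least power of two satisfying the inequality below, and define $\Delta_k$:

$$\Lambda\ge12\,C_0PL\log\Lambda,\qquad\Delta_k=2C_0(L\eta+2^{-k}). \tag{3.2}$$

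Since $\log P\le CJ$, we have $\Lambda\le CPJ\log(PJ)$ and $L\le CJ$.

**Theorem 3.5.** *The set (2.1) depends only on $\alpha$, $P$ and $N$, and contains*

$$K\le C\,P^2J^3\log^4(PJ)$$

*views. For every image with $P_N(y)\le P$ and all data satisfying (1.1), the iterates of Algorithm 1 obey*

$$\|y_k-y\|_1\le CP\,(J\eta+2^{-k}),\qquad k=0,\dots,J.$$

*The algorithm can be carried out in $C(PJ)^CN^2$ operations.*

*Proof.* The bound on $K$ follows from $K\le C\Lambda ML$. We prove $\|y_k-y\|_1\le3P\Delta_k$ by induction. This is clear for $k=0$.

If it holds for $k-1$, then $\|y-y_{k-1}\|_1\le6P\Delta_k$. By (3.1) and (3.2),

$$\|z_Q-y\|_{L^1(Q)}\le\tfrac12\Delta_k+\tfrac12\Delta_k=\Delta_k \tag{3.3}$$

for every simple $Q$. The same bound holds for every pixel, whose area is $\delta^2\le\Delta_k$.

Cut the quadtree of $y$ off at side $\delta$. This partitions $\Omega$ into at most $P$ squares $Q^*$, each of which is simple or a pixel. All dyadic subsquares of $Q^*$ of side at least $\delta$ satisfy (3.3), so $Q^*$ is accepted.

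Hence $Q^*$ lies in a maximal accepted square $Q$, which need not be simple. Acceptance of $Q$ gives

$$\|y_k-y\|_{L^1(Q^*)}\le\|z_Q-z_{Q^*}\|_{L^1(Q^*)}+\|z_{Q^*}-y\|_{L^1(Q^*)}\le3\Delta_k.$$

Summing over $Q^*$ completes the induction. The operations are counted in the Appendix. ∎

**Corollary 3.6.** *Fix $\alpha$, $r$ and a bound on $|X|$. One set of $O(J^5\log^4J)$ views recovers all images of Lemma 2.1 with error $O(J^2\eta+J/N)$, in $N^2J^{O(1)}$ operations.*

**Corollary 3.7.** *If $P_N(y),P_N(y')\le P$, then $\|y-y'\|_1\le CP\,(J\|Ay-Ay'\|+1/N)$.*

*Proof.* The data $b=Ay$ satisfy (1.1) for both images with $\eta=\|Ay-Ay'\|$. ∎

**Remark 1.** Corollary 3.7 takes the place of strong convexity. The operator $A$ has a large kernel. On images of complexity at most $P$, however, the least squares misfit grows quadratically with the $L^1$ distance from $y$, once that distance exceeds $CP/N$.

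**Remark 2.** If $y$ is only within $L^1$ distance $\epsilon$ of an image of complexity at most $P$, the theorem applies with $\eta+\epsilon$ in place of $\eta$.

## 4. Number of Views

Fix a dyadic side $\rho_0\le1/(40R)$. Let $\mathcal Y$ be the class of images for which all squares of side $\rho_0$ are simple. These images have separated Lipschitz edges, and $P_N(y)\le\rho_0^{-2}$ for every $N$. In this section constants may also depend on $\rho_0$.

**Lower bounds.** The number of views must grow with the resolution, and equidistant angles are far from optimal.

**Theorem 4.1.** *For any $K$ views and $0<\eta<1$, every reconstruction method has worst-case $L^1$ error at least $\frac1{75}\eta^{1-1/(K+1)}$ on $\mathcal Y$. For the angles $\pi j/K$, $0\le j<K$, this error is at least $1/(75K)$, even if $\eta=0$.*

*Proof.* In polar coordinates $(\varrho,\phi)$, let $y_\pm$ be the indicator of $\{\varrho\le\frac13\pm a\sin n\phi\}$, where $n\ge1$ is an integer and $0<an\le\frac1{100}$.

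Consider a ball $B(c,\frac1{20})$ that meets the edge. In it, the gradient of $\varrho\mp a\sin n\phi$ is within angle $\frac14$ of $c/|c|$. Hence $y_\pm\in\mathcal Y$. Also $\|y_+-y_-\|_1=8a/3$.

Let the vectors $\theta\in\Theta$ have angles $\vartheta_1,\dots,\vartheta_K$, and put $q=\eta^{-1/(K+1)}$. Dirichlet's theorem [6, Chapter I] gives an integer $1\le n\le q^K$ with $\operatorname{dist}(n\vartheta_j/\pi,\mathbb Z)\le1/q$ for all $j$. Take $a=q^{-K}/100$.

The reflection $\phi\mapsto2\vartheta_j-\phi$ preserves the $j$-th projection. It maps the edge of $y_+$ to a curve within radial distance $2\pi a/q$ of the edge of $y_-$. Therefore

$$\|Ay_+-Ay_-\|\le2\pi^2a/q\le\eta.$$

The data $Ay_+$ are admissible for both images, so any method errs by at least $4a/3$ on one of them.

For equidistant angles take $n=K$ and $a=1/(100K)$. Each reflection then maps $y_+$ exactly to $y_-$. ∎

**A matching upper bound.** On $\mathcal Y$ a single window size suffices, and fewer views are needed than in (2.1).

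**Theorem 4.2.** *For every $N$ and every $K\ge C$, there are $K$ views and a multilevel method whose error on $\mathcal Y$ is at most $C(J^CN^{C/K}\eta+1/N)$.*

Taking $N\approx1/\eta$, the best accuracy obtainable from $K$ views is $\eta^{1-\Theta(1/K)}$, up to logarithmic factors. Taking $\eta=1/N$ gives the following.

**Corollary 4.3.** *The number of views needed to recover all images in $\mathcal Y$ with error $(\log N)^{O(1)}/N$, at noise level $1/N$, has exact order $\log N/\log\log N$.*

## 5. Conclusion

Polylogarithmically many views determine a piecewise constant image stably at pixel accuracy, including its corners, junctions and gray values. A multilevel method finds it in nearly linear time in the number of pixels.

The method is not the descent scheme of [20], and it requires the angles (2.1) and upper bounds on $P$ and $\eta$. Its constants are large, and we make no claim about performance at present image sizes. Cusps and thin layers can make $P_N(y)$ a power of $N$, and the bounds are then no longer polylogarithmic. The optimal powers of $P$ and $J$ in Theorem 3.5 remain open, as does the question whether random angles achieve the same guarantee.

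## Appendix

We need three bounds for filters. Let $\mu\in C^1(\mathbb R)$ be supported in $[-1,1]$, and let $\hat\kappa=\mu(\cdot/a)$ with $a>0$. Then

$$\|\kappa\|_1\le C\|\mu\|_{C^1},\qquad|\kappa(s)|\le\frac{C\|\mu\|_{C^1}}{|s|},\qquad\|\kappa'\|_1\le Ca\|\mu\|_{C^1}. \tag{A.1}$$

By scaling we may take $a=1$. The first bound follows from the Cauchy–Schwarz inequality with weight $1+s^2$ and Plancherel's theorem. The second is an integration by parts. The third is the first applied to $\xi\mu(\xi)$.

### Proof of Lemma 3.1

Translate and rescale so that $c_\lambda=0$ and $T=1$. Then $I=I_\lambda=[-2h,2h]$ with $1/\Lambda\le h\le\gamma/\Lambda\le1/(4m)$. The kernel $\kappa_V$ of $V$ has multiplier $\chi(2^{1-n}\omega)$.

By (1.2), $\|\mu_j\|_{C^1}\le Ch(1+h|j|)e^{-\sqrt{h|j|}/2}$. Therefore

$$\sum_{j\in\mathbb Z}\|\mu_j\|_{C^1}\le C,\qquad\sum_{|j|>M}(1+|j|)\|\mu_j\|_{C^1}\le\frac Ch\,e^{-\sqrt{hM}/4}\le\frac C\Lambda. \tag{A.2}$$

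With (A.1), this proves $\|B_\lambda b\|_1\le CL\|b\|$.

Next, $B_\lambda Au-V\Phi_\lambda u=\int\mathcal E_x\,u(x)\,dx$, where

$$\mathcal E_x=\sum_{l,j}{}'\ \kappa_{l,j}(\cdot-\langle\theta_{l,j},x\rangle)-\chi(t/h)\,\kappa_V(\cdot-s)$$

and $(s,t)$ are the coordinates of $x$. The prime indicates that the cutoff removes some terms, all of which have $|\langle\theta_{l,j},x\rangle|>1$. We use no other property of the cutoff. It suffices to show

$$\operatorname{avg}_\varphi\|\mathcal E_x\|_{L^1(I)}\le CL\log\Lambda/\Lambda\qquad\text{for every }x.$$

*Near points, $|x|\le1$.* By the second bound in (A.1), restoring the removed terms changes $\mathcal E_x$ by at most $CL/\Lambda$ in $L^1(I)$.

Since $\langle\theta_{l,j},x\rangle=s+j2^{-l}t$, the terms with a given $l$ then have Fourier transform

$$e^{-\mathrm i\omega s}\sum_{|j|\le M}\mu_j(\xi)e^{-\mathrm ij\xi t},\qquad\xi=2^{-l}\omega.$$

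For $\xi$ in the support of $\beta$, expand $\chi(\cdot/h)$ in a Fourier series of period $2\pi/|\xi|\ge2\pi$. As $|t|\le1$, this gives

$$\sum_{j\in\mathbb Z}\mu_j(\xi)e^{-\mathrm ij\xi t}=\beta(\xi)\chi(t/h).$$

By (A.2), the terms with $|j|>M$ form a multiplier of $C^1$ norm at most $C/\Lambda$. By (A.1), they contribute at most $C/\Lambda$ for each $l$.

Finally, $\sum_{l=0}^n\beta(2^{-l}\omega)=\chi(2^{1-n}\omega)-\chi(4\omega)$. The first multiplier is that of $V$. The second has a bounded kernel, which contributes at most $C|I|\le C/\Lambda$. Thus $\|\mathcal E_x\|_{L^1(I)}\le CL/\Lambda$ for every $\varphi$.

*Far points, $|x|>1$.* We have $|s|+|t|\ge2|x|/m$. If $\chi(t/h)\ne0$, it follows that $s$ has distance at least $1/m$ from $I$. By (A.1), the term with $\kappa_V$ contributes at most $C/\Lambda$.

For the other terms, (A.1) gives

$$\|\kappa_{l,j}(\cdot-\langle\theta_{l,j},x\rangle)\|_{L^1(I)}\le C\|\mu_j\|_{C^1}\min\Big\{1,\frac1{\Lambda|\langle\theta_{l,j},x\rangle|}\Big\}.$$

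For fixed $l$ and $j$, the vector $\theta_{l,j}$ has length at least $2/m$ and rotates rigidly with $\varphi$. So $|\langle\theta_{l,j},x\rangle|\ge\frac2m|\cos(\varphi-\varphi_0)|$ for some $\varphi_0$.

The angles $\varphi$ have spacing $\pi/\Lambda$, so the mean of the minimum is at most

$$\frac C\Lambda\sum_{a=1}^{\Lambda}\frac1a\le\frac{C\log\Lambda}\Lambda.$$

Summing over $l$ and $j$ with (A.2) completes the proof. ∎

### Proof of Lemma 3.2

Let $G_+=E\setminus F$ and $G_-=F\setminus E$. Write $G_\pm(s)=\{t:(s,t)\in G_\pm\}$ and $p_\pm(s)=\sigma_2(G_\pm(s))$, so that $U_1=p_+-p_-$.

If $(s,t)\in G_+$ and $(s',t)\in G_-$, then

$$G_+(s')\subseteq G_+(s)\cap(t,\infty),\qquad G_-(s)\subseteq G_-(s'). \tag{A.3}$$

To see this, note that $s<s'$ by monotonicity of $E$.

- If $t'\in G_+(s')$, then $t'>t$ by monotonicity of $F$. Hence $(s,t')$ lies in $E$ and not in $F$.
- If $t'\in G_-(s)$, then $t'<t$. Hence $(s',t')$ lies in $F$ and not in $E$.

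Define

$$Z=\{s:p_+(s)\le\tfrac12p_-(s)\},\qquad Y=\big\{t:\sigma_1(\{s\notin Z:(s,t)\in G_-\})=0\big\},$$

and let $\psi(s,t)=\mathbf 1_Y(t)-\mathbf 1_Z(s)$. By Fubini's theorem, $\psi\le0$ almost everywhere on $G_-$.

Suppose that $(s,t)\in G_+$ and

$$\sigma_2\big(G_+(s)\cap(t,\infty)\big)\le\tfrac12p_-(s). \tag{A.4}$$

By (A.3), every $s'$ with $(s',t)\in G_-$ satisfies $p_+(s')\le\frac12p_-(s)\le\frac12p_-(s')$. Thus $t\in Y$.

For $s\in Z$, condition (A.4) holds on all of $G_+(s)$, so $\psi=0$ there. For $s\notin Z$ we have $\psi\ge0$, and (A.4) holds on a part of $G_+(s)$ of measure at least $\frac12p_-(s)$, where $\psi=1$. Consequently

$$\tfrac12\int_{Z^c}p_-\,d\sigma_1\le\iint\psi u\,d\sigma_1d\sigma_2\le\|U_1\|+\|U_2\|.$$

On $Z$ we have $\frac12p_-\le|U_1|$. Hence $\int p_-\,d\sigma_1\le4\|U_1\|+2\|U_2\|$, and

$$\|u\|=2\int p_-\,d\sigma_1+\int U_2\,d\sigma_2\le8\|U_1\|+5\|U_2\|.\qquad∎$$

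### Proof of Lemma 3.3

Let $\Delta$ be the maximum in the statement, and let $B_0=B(c,3\gamma\rho)$. In $B(c,2R\rho)$, let $y$ have the values $y^-\le y^+$ and the cone axis $e$.

*Gray values.* For a probe, $(12\rho^2)^{-1}\int_{I_\lambda}\Phi_\lambda y$ is a weighted mean of $y$. It lies in $[y^-,y^+]$, and Step 1 computes it up to $\Delta/(12\rho^2)$.

Some $e_i^0$ is within angle $\alpha/4$ of $e$. By the choice of $R$, every segment from $B_0$ to the probe at $c+R\rho e_i^0$ is within angle $\alpha/2$ of $e_i^0$. So if $y^-$ occurs in $B_0$, then $y=y^-$ on this probe. Likewise, if $y^+$ occurs in $B_0$, then $y=y^+$ on the opposite probe.

With $E=\{x\in B_0:y(x)=y^+\}$ and $y^*=a^-+d\,\mathbf 1_E$, we obtain

$$\|y^*-y\|_{L^1(B_0)}\le C\Delta.$$

Hence $\|v_\lambda-\Phi_\lambda y^*\|_{L^1(I_\lambda)}\le C\Delta$ for all graph and test windows. If $d=0$, then every $z_i$ equals $y^*$ and we are done. Assume $d>0$.

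*A correct orientation.* Choose $i_*$ with $e_{i_*}$ within angle $\alpha/4$ of $e$. In this graph window, $E=\{t<g(s)\}$ up to a null set, with $|g|\le2\gamma\rho$. Thus

$$\Phi_{i_*}y^*=3\gamma\rho\,a^-+d\,\big(G(g)+\tfrac32\gamma\rho\big),\qquad G(g)=\int_0^g\chi\Big(\frac t{\gamma\rho}\Big)dt.$$

Let $\mathrm{cl}$ denote clipping to $[-\gamma\rho,\gamma\rho]$. Then $\mathrm{cl}\,G(g)=\mathrm{cl}\,g$. Problem (2.4) is solved by clipping, which is nonexpansive, so

$$d\,|g_{i_*}-\mathrm{cl}\,g|\le|v_{i_*}-\Phi_{i_*}y^*|.$$

Integration in $s$ gives $\|z_{i_*}-y^*\|_{L^1(B(c,\gamma\rho))}\le C\Delta$. This ball contains all test windows, so the misfit (2.5) of $i_*$ is at most $C\Delta$.

*The selected orientation.* The selected index $i$ therefore has misfit at most $C\Delta+2\epsilon$. If $i=i_*$, we are done.

Otherwise write $x-c=x_1e_{i_*}+x_2e_i$. The test window $ii_*$ is a rectangle in these coordinates. On it, $E$ is closed under decreasing $x_1$, and $\{z_i=a^+\}$ is closed under decreasing $x_2$. The measure

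$$\chi(\langle\nu_i,x-c\rangle/\rho)\,\chi(\langle\nu_{i_*},x-c\rangle/\rho)\,dx$$

is a product measure in $(x_1,x_2)$, and it agrees with $dx$ on $Q$. Lemma 3.2, multiplied by $d$, yields

$$\|z_i-y^*\|_{L^1(Q)}\le8\sum_{\lambda\in\{ii_*,\,i_*i\}}\|\Phi_\lambda(z_i-y^*)\|_{L^1(I_\lambda)}\le C(\Delta+\epsilon).\qquad∎$$

### Operation count in Theorem 3.5

We use real arithmetic. An integral of the data over a detector cell counts as one operation. So do the values and cell integrals of $\chi$ and of the filters, which do not depend on the image and can be tabulated.

Fix a level $k$ and let $u=y-y_{k-1}$. We make three approximations, with an integer $q$ chosen below. Only their effect on simple squares matters for the error bound.

1. Replace each residual by its averages over detector cells of width $\delta/q$, and move the cutoff in (2.2) outward to cell boundaries. The proof of Lemma 3.1 permits the larger cutoff. By the last bound in (A.1) and $|\theta_{l,j}|\le M+1$, the averaging changes $v_\lambda$ by at most $CLMq^{-1}\|b-Ay_{k-1}\|$.

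2. Replace $\Phi_\lambda y_{k-1}=\Phi_\lambda y-\Phi_\lambda u$ by its averages over cells of the same width. This changes $v_\lambda$ by at most $C(\rho\delta+\|u\|_1/q)$.

3. When evaluating $\Phi_\lambda$, replace $\chi(t/w)$ by a step function with steps of length $\delta$. This changes (2.3) and (2.5) by at most $C\rho\delta$.

By the induction hypothesis, $\|u\|_1$ and $\|b-Ay_{k-1}\|$ are at most $7P\Delta_k$. With $q=O(PLM)$ large enough, the terms containing $1/q$ sum to at most $L\eta+\delta$. All three errors are then covered by Lemma 3.4.

The residual costs $O(Kq4^k)$ operations, since a pixel meets $O(q)$ detector cells in each view.

For a square of side $\rho$, each filter maps $O(\Lambda q\rho/\delta)$ inputs to $O(\rho/\delta)$ outputs, and we apply it by direct summation. Each local projection of $y_{k-1}$ or $z_i$ is a sum of $O((\rho/\delta)^2)$ piecewise linear functions with $O(1)$ pieces. Its cell averages and the norms in (2.5) are obtained after sorting the breakpoints. One square therefore costs $C(PJ)^C(\rho/\delta)^2$ operations, including all $\varphi$.

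There are $\rho^{-2}$ squares of each of the $k+1$ side lengths. In the acceptance test, each pixel belongs to at most $(k+1)^2$ pairs $(Q,Q')$. Level $k$ thus costs $C(PJ)^C4^k$ operations, and summing over $k\le J$ gives the claim. ∎
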